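\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\rho}{\varrho}

\title{Fast $k$-means Seeding Without Perturbation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the runtime--quality tradeoff of Shah, Agrawal and Jaiswal for $k$-means seeding. Their theorem combines an $O(\rho^{-2}\log k)$ approximation with an additive error that decays exponentially in a sampling budget $m$. Its proof carries the failure probability of a rejection sampler through the whole analysis of $k$-means++. We show that two observations make this unnecessary. First, if all centers share one budget of trials, then counting the accepted trials bounds the additive error by $O(1/(m\log k))$ times the one-center cost. Second, this bound already implies the exponential one, by Jensen's inequality. The resulting algorithm runs in time $O(nD)+\widetilde O(mk^{1+\rho})$, independent of the aspect ratio.
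\end{abstract}

\section{Introduction}

In the $k$-means problem, a dataset $\X\subset\R^D$ of $n$ points is to be summarized by a set $C\subset\R^D$ of $k$ centers with small
\[
\cost(\X,C):=\sum_{x\in\X}\min_{c\in C}\|x-c\|^2 .
\]
The least possible value is written $\opt_k(\X)$, or just $\opt_k$. The $k$-means++ seeding of \citet{av07} starts from a uniformly random point and draws each further center with probability proportional to its squared distance from the earlier ones. Its expected cost is $O(\log k)\opt_k$, but it makes $k$ passes over the data.

\paragraph{Seeding by rejection.} The repeated passes can be avoided by proposing points from a fixed distribution and using approximate nearest neighbor search (ANNS) to decide which to accept. Acceptances become rare as the cost falls, so the number of trials has to be capped. \citet{saj26} cap it for each center and substitute a uniform point when the cap is reached. This perturbs the law of every center, and most of the proof of their main theorem is spent controlling the perturbation.

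\begin{mdframed}
\textbf{\textit{Motivating Question.}} \emph{Can the price of the cap be bounded separately, without entering the analysis of $k$-means++?}
\end{mdframed}

\paragraph{Contributions.} It can, in two steps of a few lines each.
\begin{enumerate}
\item A trial is accepted with probability proportional to the current estimated cost, and fewer than $k$ trials are ever accepted. Hence runs that exhaust the budget contribute little to the expected cost (Lemma~\ref{lem:budget}).
\item The resulting error, inversely proportional to the budget, implies the exponentially decaying error (Appendix~\ref{app:main}).
\end{enumerate}

\subsection{Our Contributions}

For a set of centers $C$, let $\beta(\X,C):=\opt_1/\cost(\X,C)$. We prove the main theorem of \citet{saj26} in the following form.

\begin{theorem}[Main Theorem]\label{thm:main}
Given $\X$, $k$, $\rho\in(0,1)$ and $m\in\mathbb N$, one can compute in time $O(nD)+\widetilde O(mk^{1+\rho})$ a random set $C$ of $k$ centers such that, with $\beta=\beta(\X,C)$,
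\[
\E[\cost(\X,C)]\le O(\rho^{-2}\ln k)\,\opt_k+4\,\E\big[k^{-\rho m/\beta}\big]\opt_1 .
\]
\end{theorem}

The original statement has $O(\rho^{-2})$ in place of $4$, and its second time term has an extra factor $(\log\eta)^{1+\rho}$, where $\eta$ is the aspect ratio of $C$. We put $\beta$ under an expectation because it depends on the output. Since $\beta\le\opt_1/\opt_k$, the bound also holds with this deterministic ratio in place of $\beta$. Theorem~\ref{thm:main} will follow from a tradeoff in which $\beta$ does not appear.

\begin{theorem}[Linear tradeoff]\label{thm:linear}
Given $\X$, $k\ge2$, $\rho\in(0,1)$ and $M\in\mathbb N$, one can compute in time $O(nD)+\widetilde O(Mk^{1+\rho})$ a random set $C$ of $k$ centers such that
\[
\E[\cost(\X,C)]\le O(\rho^{-2}\ln k)\,\opt_k+48\,\opt_1/M .
\]
\end{theorem}

\paragraph{Conventions.} The cost bounds have absolute constants and are not conditioned on the success of a data structure. In time bounds, arithmetic has unit cost, $\widetilde O$ hides powers of $\log n$ and $\log k$, and $\rho$ is treated as a constant, as in \citet{cln20}. The time bounds of both theorems hold in expectation, and also with probability at least $1-1/k$, which is the probability of the event conditioned on by \citet{saj26}. Datasets may contain repeated points. We assume $2\le k\le n$ and $\opt_1>0$; otherwise the centroid or $\X$ itself is an optimal answer.

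\subsection{Comparison with prior work}

\paragraph{Perturbed sampling.} The closest works are \citet{saj26} and its precursor \citep{saj25}. Both reanalyze $k$-means++ with a $\delta$ fraction of uniform mass mixed into every draw. Table~\ref{tab:compare} shows what becomes of that analysis here. What remains is the classical argument: the one-cluster bound of \citet{av07} and the potential of \citet{das13}. We reproduce it in full and claim no novelty for it. More recently, \citet{shah26} analyzed arbitrary multiplicative noise in the sampling probabilities. That result needs a further supermartingale argument, and its noise model does not cover the cap.

\paragraph{MCMC methods.} \citet{bachem16} obtained an additive error inversely proportional to the length of a Markov chain, in time quadratic in $k$. We owe to them the use of the first center to build the proposal distribution, and the principle that sampling is slow only when the cost is already small. With rejection sampling and a shared budget, this principle becomes a single counting inequality.

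\paragraph{ANNS and dimensionality reduction.} Rejection sampling with a \emph{monotone} hashing structure is due to \citet{cln20}. \citet{saj26} take as given such a structure with query time about $k^\rho$, and an $O(nD)$ time dimensionality reduction. With these granted, our proof consists of Section~\ref{sec:alg} and Appendices~\ref{app:potential} and~\ref{app:main}. The published statements are somewhat weaker: the first has query time about $n^{O(\rho)}$, and the second \citep{mmr19} bounds only the target dimension. Appendices~\ref{app:anns} and~\ref{app:pre} therefore derive the forms needed. They use the notion of sensitivity \citep{ls10} and the mailman algorithm \citep{lz09}, which was applied to $k$-means by \citet{bzd10}.

\begin{table}[t]
\centering\small
\caption{The two analyses of the expected cost.}\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
\textsc{Step} & \citet{saj26} & \textsc{Here}\\
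\midrule
Conditional laws of the mixture & upper and lower estimates & not needed\\
Covered clusters & reproved with $\delta$ terms & classical argument\\
Potential increments & three lemmas tracking $\delta$ & classical argument\\
Price of the cap & $\delta\cdot O(k+\rho^{-2}\log k)\opt_1$ & one count, giving $3\opt_1/M$\\
Exponential term & oversampling and tail bounds & Jensen's inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Seeding Algorithm}\label{sec:alg}

Fix an accuracy parameter $a\ge1$, which will be $O(1/\rho)$, and $M\in\mathbb N$. We add a small constant to all squared distances:
\[
q(x,y):=\|x-y\|^2+\theta,\qquad \theta:=\frac{\opt_1}{a^2nkM}.
\]
This keeps all denominators positive and will remove the aspect ratio. Put $q(x,C):=\min_{c\in C}q(x,c)$. Functions of a point extend to sets by summation, so that $q(A,C)=\sum_{x\in A}q(x,C)$. Expanding around the centroid of a nonempty $A\subseteq\X$ gives
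\begin{equation}\label{eq:Q}
Q_A:=\frac1{|A|}\sum_{y\in A}q(A,y)=2\opt_1(A)+|A|\theta .
\end{equation}

\begin{definition}[Monotone oracle]
A monotone oracle assigns to each sequence $c_1,\dots,c_t$ in $\X$ a weight function $w_t$ on $\X$ such that, with $C_t=\{c_1,\dots,c_t\}$,
\[
w_1=q(\cdot,c_1),\qquad w_{t+1}\le w_t,\qquad w_t\ge q(\cdot,C_t).
\]
It is $a$-accurate if also $w_t\le a\,q(\cdot,C_t)$ for every sequence.
\end{definition}

For example, take a monotone ANNS structure that approximates squared distances within a factor $a$. The weights $w_t(x)=\min\{q(x,c_1),q(x,\textsc{Query}(x))\}$ form an $a$-accurate oracle.

\begin{algorithm}[ht]
\caption{\textsc{BudgetSeed}$(\X,k,M)$}\label{alg:seed}
\begin{enumerate}
\item Draw $c_1$ uniformly from $\X$. Compute $w_1$ and $Z:=w_1(\X)$, and set $t\gets1$.
\item Perform the following trial $kM$ times, stopping early if $t=k$:
\begin{enumerate}
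\item Propose $x\in\X$ with probability $w_1(x)/Z$.
\item With probability $w_t(x)/w_1(x)$, accept: set $c_{t+1}\gets x$ and $t\gets t+1$.
\end{enumerate}
\item Return $C_t$, padded arbitrarily to a set $C$ of $k$ centers.
\end{enumerate}
\end{algorithm}

Step 1 takes time $O(nD)$. A trial takes one binary search in the prefix sums of $w_1$ and one oracle query. Let $W$ be the value of $w_t(\X)$ when the algorithm stops, so that
\[
\cost(\X,C)\le W\le Z,\qquad \E[Z]=Q_\X\le3\opt_1 .
\]
For the analysis, let the trials continue past the budget until $t=k$, and call this the \emph{full run}. A trial proposes and accepts $x$ with probability $w_t(x)/Z$. So in the full run $c_{t+1}$ has conditional law exactly $w_t/w_t(\X)$.

\begin{lemma}[Price of the budget]\label{lem:budget}
For every monotone oracle, $\E[W]\le\E[w_k(\X)]+\E[Z]/M$, where $w_k$ refers to the full run.
\end{lemma}

\begin{proof}
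Condition on $c_1$. Let $V_i$ be the total weight after $i$ trials if $t<k$ at that moment, and $0$ once $t=k$. Then $V_i$ is nonincreasing, and trial $i+1$ produces a center with conditional probability $V_i/Z$. The trials produce fewer than $k$ centers, so
\[
k\ \ge\ \sum_{i=0}^{kM-1}\frac{\E[V_i]}{Z}\ \ge\ kM\,\frac{\E[V_{kM}]}{Z}.
\]
Thus $\E[V_{kM}]\le Z/M$. Now use $W\le w_k(\X)+V_{kM}$ and average over $c_1$.
\end{proof}

The full run has no failures, and the usual proof for $k$-means++ applies to it (Appendix~\ref{app:potential}).

\begin{lemma}[Cost of the full run]\label{lem:full}
For an $a$-accurate oracle, $\E[w_k(\X)]\le4a^2(2+\ln k)\,Q$, where $Q:=2\opt_k+n\theta$.
\end{lemma}

Since $4(2+\ln k)\le6k$ for $k\ge2$, the term $n\theta$ contributes at most $6\opt_1/M$. The two lemmas therefore give the following.

\begin{corollary}[Approximation guarantee]\label{cor:approx}
For an $a$-accurate oracle,
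\[
\E[W]\le8a^2(2+\ln k)\opt_k+9\opt_1/M .
\]
\end{corollary}

\section{Conclusion and Limitations}

The cap on a rejection sampler can be paid for by counting acceptances, and the exponential error term is a consequence of a linear one. Our algorithm differs slightly from that of \citet{saj26}: it shares one budget among all centers, and in high dimension it returns centroids. We have not evaluated it empirically or optimized the constants.

\appendix
\section{Theoretical Analysis of \textsc{BudgetSeed}}

\subsection{Potential Analysis}\label{app:potential}

Fix an optimal partition of $\X$ into $k$ nonempty clusters. By \eqref{eq:Q}, their values $Q_A$ sum to $Q$. The triangle inequality gives $q(y,C)\le2q(x,C)+2q(x,y)$, and averaging over $x$ in a cluster $A$ yields
\begin{equation}\label{eq:tri}
q(y,C)\le\frac2{|A|}\big(q(A,C)+q(A,y)\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
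Call a cluster \emph{covered} once a center has been drawn from it, and let $H_t$ be the total $w_t$-weight of the clusters covered by $c_1,\dots,c_t$.

\emph{Covered clusters.} Condition on $c_1,\dots,c_t$ and on $c_{t+1}$ being the first center drawn from $A$. If $t=0$, this center is uniform in $A$, so $\E[q(A,C_1)]=Q_A$. If $t\ge1$, it equals $y$ with probability $w_t(y)/w_t(A)\le a\,q(y,C_t)/q(A,C_t)$. By \eqref{eq:tri} and the inequality $(u+v)\min\{u,v\}\le2uv$,
\[
\E[q(A,C_{t+1})]\le\sum_{y\in A}\frac{a\,q(y,C_t)}{q(A,C_t)}\min\{q(A,C_t),q(A,y)\}
\le\frac{4a}{|A|}\sum_{y\in A}q(A,y)=4aQ_A .
\]
From then on the weight of $A$ is at most $a\,q(A,C_{t+1})$. Summing over clusters gives $\E[H_s]\le4a^2Q$ for all $s$.

\emph{Uncovered clusters.} Let $u_t$ be the number of uncovered clusters and $g_t$ their average $w_t$-weight, with $g_t=0$ if $u_t=0$. Let $r_t:=u_t-(k-t)\ge0$, which counts the centers that fell in an already covered cluster. The potential $\varphi_t:=r_tg_t$ satisfies $\varphi_1=0$ and $w_k(\X)=H_k+\varphi_k$. Condition on $c_1,\dots,c_t$, where $t<k$.
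\begin{itemize}
\item With probability $H_t/w_t(\X)$ the next center falls in a covered cluster. Then $r_{t+1}=r_t+1$ and $g_{t+1}\le g_t$, so the potential grows by at most $g_t\le w_t(\X)/(k-t)$.
\item Otherwise $r_{t+1}=r_t$, and one uncovered cluster, chosen proportionally to its weight, becomes covered. Its expected weight is at least $g_t$, by Cauchy--Schwarz. So in this case $\E[g_{t+1}]\le(u_tg_t-g_t)/(u_t-1)=g_t$ if $u_t>1$, and $g_{t+1}=0$ if $u_t=1$.
\end{itemize}
Hence $\E[\varphi_{t+1}-\varphi_t]\le\E[H_t]/(k-t)$, and
\[
\E[w_k(\X)]\le4a^2Q\Big(1+\sum_{t=1}^{k-1}\frac1{k-t}\Big)\le4a^2(2+\ln k)\,Q.\qedhere
\]
\end{proof}

\subsection{ANNS}\label{app:anns}

We build the oracle from Euclidean locality-sensitive hashing, stated here after the usual concatenation of hash functions.

\begin{fact}[\citealp{ai06}]\label{fact:lsh}
Fix $\lambda>1$. For all $D$, $N\ge2$ and $R>0$ there is a random map $h$ on $\R^D$, which can be drawn and evaluated in time $O(DN^{o(1)})$, with the following property. The probability that $h(x)=h(y)$ is at least $p=N^{-1/\lambda^2-o(1)}$ if $\|x-y\|\le R/\lambda$, and at most $1/N$ if $\|x-y\|>R$. The $o(1)$ terms depend only on $\lambda$ and $N$, and vanish as $N\to\infty$.
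\end{fact}

For a partition $P$, write $\cost(P):=\sum_{S\in P}\opt_1(S)$. Set
\[
a:=36/\rho,\qquad \tau:=k^{\rho/2}\log_2^2n,\qquad \Gamma(\X):=8a^2(2+\ln k)\opt_k(\X)+12\opt_1(\X)/M .
\]

\begin{lemma}[Implementation]\label{lem:impl}
One can find $k$ centers of expected cost at most $\Gamma(\X)$ in time $O(nD+MkD\tau)$. One can find a partition of $\X$ into $k$ parts of expected cost at most $\Gamma(\X)$ in time $O((n+Mk)D\tau)$. Each time bound holds in expectation and with probability at least $1-1/(2k)$.
\end{lemma}

\begin{proof}
If $M\ge n$, maintain the exact weights $q(\cdot,C_t)$ and sample the centers of the full run directly. This takes time $O(nkD)\le O(MkD)$, including the partition, and Lemma~\ref{lem:full} bounds the cost. So let $M<n$.

\emph{Construction.} Take $\lambda^2=9/\rho$ and $N=k^3$ in Fact~\ref{fact:lsh}, so that $a=4\lambda^2$ and $1/p=k^{\rho/3+o(1)}$. Use the scales $R=\sqrt\theta,2\sqrt\theta,4\sqrt\theta,\dots$, up to the first one above $\lambda\sqrt{2\opt_1}\ge\lambda\operatorname{diam}(\X)$. There are $O(\log n)$ scales. For each, draw $\lceil4\ln n/p\rceil$ independent maps, and keep the nonempty buckets of each map in a search tree. Every accepted center is appended to its bucket under every map.

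To query $x$, scan each of its buckets in order of arrival, stopping at the first center within distance $R$ of $x$, where $R$ is the scale of the bucket. The centers found, together with $c_1$, are the \emph{candidates} of $x$. Let $w_t(x)$ be the least $q(x,c)$ over candidates $c$. A candidate is never lost, so every choice of maps gives a monotone oracle. To obtain a partition, query all points at the end and group them by best candidate, splitting parts if there are fewer than $k$. Its cost is at most $W$.

\emph{Cost.} Call the maps \emph{good} if every pair $x,y\in\X$ collides under some map of the smallest scale $R\ge\lambda\|x-y\|$. This scale has $R^2\le\theta+4\lambda^2\|x-y\|^2$. For good maps and any center $y$, the point $x$ has a candidate within distance $R$, so $w_t(x)\le\theta+R^2\le a\,q(x,y)$. The oracle is then $a$-accurate, and Corollary~\ref{cor:approx} applies. The maps are bad with probability at most $n^2e^{-4\ln n}=n^{-2}\le1/M$, independently of $c_1$. Since $W\le Z$, this adds at most $3\opt_1/M$, and so $\E[W]\le\Gamma(\X)$.

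\emph{Time.} Drawing the maps, inserting a center and answering a query each take time $O(D\tau)$, apart from scanning past \emph{far} centers, those at distance more than $R$. The centers depend on the maps, so we bound their laws by a function that does not. Condition on $c_1$. We have $q(\X,C_t)\ge\opt_k+n\theta\ge Q/2$. So for good maps, any history and $y$ in a cluster $A$, inequality \eqref{eq:tri} gives
\[
\frac{w_t(y)}{w_t(\X)}\le\frac{a\,q(y,C_t)}{q(\X,C_t)}\le\sigma(y):=\frac{2a}{|A|}\Big(1+\frac{2q(A,y)}{Q}\Big),
\qquad \sigma(\X)=2a(k+2).
\]
Given good maps, the full run thus selects $y$ at most $k\sigma(y)$ times in expectation. For a fixed $x$, the expected number of far centers in any one of its buckets is therefore at most $k\sigma(\X)/N+k/n^2=O(1/k)$, where the second term accounts for bad maps. The same holds for each proposal, because it is independent of the maps and of the earlier trials. So the expected time spent on far centers is $O(1/k)$ times the claimed bound, and Markov's inequality completes the proof.
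\end{proof}

\subsection{Preprocessing}\label{app:pre}

To obtain Theorem~\ref{thm:linear} we remove the factor $D$ from the term $MkD\tau$. We use the following special case of Theorem~1.3 of \citet{mmr19}.

\begin{fact}\label{fact:jl}
For a suitable $d=O(\log k)$, let $G$ be a $d\times D$ matrix of independent uniform entries $\pm1/\sqrt d$. With probability at least $1-1/(4k)$, every partition $P$ of $\X$ into $k$ parts satisfies $\cost(P)\le2\cost(GP)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
If $D\le d\tau$, then $MkD\tau=\widetilde O(Mk^{1+\rho})$ and Lemma~\ref{lem:impl} suffices. Otherwise draw $G$, and apply Lemma~\ref{lem:impl} to $G\X$ to get a partition $GP$. If $\cost(P)\le2\cost(GP)$, return the centroids of $P$. If not, start a fresh round.

A round succeeds with probability at least $1-1/(4k)\ge1/2$. Since $\E\|Gv\|^2=\|v\|^2$ for all $v$, we have $\E[\opt_j(G\X)]\le\opt_j(\X)$ for all $j$. The expected cost of the output is therefore at most
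\[
2\,\E[\cost(GP)\mid\text{success}]\le4\,\E[\Gamma(G\X)]\le4\,\Gamma(\X),
\]
which is the claimed bound.

To compute $G\X$, cut $G$ into blocks of at most $\ell=\lceil\frac12\log_2D\rceil$ rows. As $D>k^{\rho/2}$, we need $O(1/\rho)$ blocks. Each has at most $2^\ell\le2\sqrt D$ distinct columns, and we group equal columns once, in total time $O(dD)$. To apply a block to $x$, add up the coordinates of $x$ within each group and then multiply. This takes time $O(D+\ell2^\ell)=O(D)$. So a round takes time $O(nD)+O((n+Mk)d\tau)$, which is $O(nD)+\widetilde O(Mk^{1+\rho})$ because $d\tau<D$. The expected total time is at most twice that of a round. With probability at least $1-1/k$, the first round both succeeds and meets its time bound.
\end{proof}

\subsection{Proof of main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:linear} with $M=\lceil96\,m\ln k\rceil$, which gives the claimed running time. Let $\mu:=\E[\cost(\X,C)]$. Then $\mu$ is at most twice the larger of the two terms in that theorem. So either $\mu\le O(\rho^{-2}\ln k)\opt_k$, and we are done, or $\mu\le\opt_1/(m\ln k)$. In the second case, since $\E[1/\beta]=\mu/\opt_1$, Jensen's inequality gives
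\[
\E\big[k^{-\rho m/\beta}\big]\ge\exp\Big(-\rho\,m\ln k\cdot\frac{\mu}{\opt_1}\Big)\ge\frac1e .
\]
As $e/\ln2<4$, we conclude that $\mu\le\opt_1/\ln2\le4\,\E[k^{-\rho m/\beta}]\opt_1$.
\end{proof}

\end{document}
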